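\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\em #2}\par\medskip}
\newcommand{\pf}[1]{\noindent{\bf #1.}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Zipf's law beyond leading order for interacting spins with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hidden variables can make the probability $p_r$ of the $r$th most likely
state of a large system decay as $1/r$ without fine-tuning. The standard
saddle-point argument leaves a factor $e^{o(N)}$ undetermined, where $N$ is
the system size. We study this factor for binary spins whose couplings have
bounded operator norm and whose local fields are, in mean square, bounded and
Lipschitz in finitely many hidden variables. If the heat capacity is $O(N)$,
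we prove that $rp_r$ is of order $1/N$ at typical ranks if and only if the
conditional entropy avoids every union of $o(\sqrt N)$ intervals of length
$\sqrt N$. If the temperature fluctuates with a density, the bound on the heat
capacity is automatic, and the criterion says only that the entropy per spin
stays below $\log 2$. This case includes spin glasses and phase transitions.
We also find the amplitude. Suppose that the hidden variables have a density,
that almost everywhere the free energy converges with two derivatives and the
entropy has nonzero gradient, and that the spin-flip energies are non-lattice.
Then $Nrp_r$, as a function of $N^{-1}\log r$, converges in $L^1$ to the
probability density of the entropy per spin.
\end{abstract}

\maketitle

Neural firing patterns and antibody sequences are two examples of
high-dimensional data whose frequencies fall off roughly as the inverse of
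their rank \cite{mora10,mora11}. This is Zipf's law. To state it, let $P$ be a
distribution on the states $x\in\{\pm1\}^N$, let $p_1\ge p_2\ge\cdots$ be its
ordered probabilities, and define the energy
\begin{equation}
E(x)=-\log P(x).
\end{equation}
The logarithm of the rank counts states of lower energy, so it is a
microcanonical entropy. Zipf's law, $rp_r\approx{\rm const}$, then says that
energy and entropy differ by a constant, which Mora and Bialek interpreted as
a sign of criticality \cite{mora11}.

Schwab, Nemenman and Mehta \cite{snm} showed that hidden variables produce this
behavior without tuning. By a saddle-point calculation they found that energy
and entropy agree to leading order in $N$ in a log-linear model. Their argument
requires that all parameters fluctuate, or that the saddle-point equations of
the static parameters follow from those of the fluctuating ones. Aitchison,
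Corradi and Latham \cite{acl} expressed $rp_r$ exactly as a smoothed density of
the energy. They argued, for general models but without proof, that an energy
variance of order $N^2$ typically leaves only bounded deviations from Zipf's
law. Ngampruetikorn, Nemenman and Schwab \cite{nns} computed the order-one
difference between energy and entropy for identical, conditionally independent
spins. In data compression, quantiles of the log-rank are known to within a
constant for memoryless and Markov sources, and for universal codes on
exponential families of such sources \cite{kv,ks,ik}.

The terms beyond leading order matter. Every distribution has $rp_r\le1$, and
the ranks with $rp_r<1/(CN)$ carry probability $O(1/C)$. Thus typical states of
{\em any} distribution have $N^{-1}\lesssim rp_r\le 1$, and their energy and
entropy agree to leading order. An exact Zipf law on exponentially many states
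sits at the lower end of this range, $rp_r\asymp1/N$.

Here we treat spins with arbitrary bounded interactions, in the sense of
Eq.~(\ref{hyp}) below. Among models with heat capacity $O(N)$, Theorem~1 gives a
necessary and sufficient condition for $rp_r\asymp 1/N$ at typical ranks. It
replaces the $o(N)$ error of Ref.~\cite{snm} by $\log N+O(1)$. For a
fluctuating temperature it needs no thermodynamic limit and no information on
the phase diagram. Theorem~2 finds the constant, under regularity and
non-lattice assumptions. Neither theorem requires a log-linear model or any
relation between static and fluctuating parameters. The main tool is a
summation by parts over spin flips. It builds on Chatterjee's estimate for the
pseudolikelihood score at all temperatures \cite{chatterjee}, and on the use of
exchangeable pairs by R\"ollin and Ross to prove that a distribution is smooth
\cite{rr}.

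\medskip
{\em A simple model ---}
We record the whole rank-frequency plot in the compensated form
\begin{equation}
A_N(y)=N\,r\,p_{\lfloor r\rfloor}\quad\text{at }r=e^{Ny},\ y\ge0,
\label{A}
\end{equation}
with $p_r=0$ for $r>2^N$ and $A_N(y)=0$ for $y<0$. This is a probability
density in $y$.

Consider spins with $P(x|\beta)\propto\exp(-\beta\sum_ih_ix_i)$, where the
$h_i$ are quenched independent samples of a nondegenerate Gaussian $h$, and
$\beta$ has a density $q$. This is model (a) of Ref.~\cite{snm}. Its entropy
and heat capacity per spin are
\[
s(\beta)=\overline{\log(2\cosh\beta h)-\beta h\tanh\beta h},\qquad
v(\beta)=\overline{(\beta h/\cosh\beta h)^2}=-\beta s'(\beta),
\]
where the bar averages over $h$. A state drawn at $\beta$ has
$\log r\approx Ns(\beta)$. One may therefore guess that $A_N$ approaches the
density of $s(\beta)$, that is,
\begin{equation}
p_r\approx\frac{\beta\,[q(\beta)+q(-\beta)]}{Nv(\beta)}\,\frac1r,
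\qquad s(\beta)=\frac{\log r}{N},\quad\beta>0 .
\label{simple}
\end{equation}
We will prove this, in $L^1$, as a case of Theorem~2.

The guess concerns $\log r$ on the scale $N$, whereas Eq.~(\ref{simple})
resolves it on the scale $1$. For identical spins the conclusion is in fact
false. There $p_r$ takes at most $N+1$ positive values, so for any
$\epsilon>0$ we have $A_N(y+\epsilon/N)=e^\epsilon A_N(y)$ outside a set of
length at most $3\epsilon$. If $A_N$ converged in $L^1$, its mass outside this
set would tend to zero, which is impossible for small $\epsilon$. A proof must
therefore control the distribution of the energy on all scales from $1$ to $N$.

\medskip
{\em A generic model ---}
Let $z\in\mathbb R^K$ have a law $Q$, with $K$ and $Q$ independent of $N$, and
let
\begin{equation}
P_z(x)=\frac{e^{-H_z(x)}}{Z(z)},\qquad P(x)=\int P_z(x)\,dQ(z).
\end{equation}
Write $x^i$ for $x$ with spin $i$ flipped. Define the flip energies
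$\Delta_i$, local fields $b_i$ and couplings $J_{ij}$ by
\[
\Delta_i(x)=H_z(x^i)-H_z(x)=2x_ib_i(x),\qquad
b_i(x^j)=b_i(x)-2x_jJ_{ij}(x).
\]
We add a superscript $z$ when needed. The field $b_i$ does not depend on $x_i$,
and under $P_z$ the mean of $x_i$ given the other spins is $\tanh b_i$.
Throughout we assume that for each ball in $\mathbb R^K$ there is a $\Lambda$
such that, for all $N$, all $x$, and all $z,z'$ in the ball,
\begin{equation}
|b^z(x)|\le\Lambda\sqrt N,\qquad \|J^z(x)\|\le\Lambda,\qquad
|b^z(x)-b^{z'}(x)|\le\Lambda\sqrt N\,|z-z'| .
\label{hyp}
\end{equation}
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The
interactions may be frustrated, long-ranged or of higher order. Quenched
disorder is part of $H_z$.

We draw $z$ from $Q$ and then $x$ from $P_z$. Averages over both are written
$\av\cdot$, and averages at fixed $z$ are written $\av\cdot_z$. Let $R$ be the
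rank of $x$ under $P$, with ties broken arbitrarily. At fixed $z$, the mean and
variance of $E_z=-\log P_z(x)$ are the entropy $S_N(z)$ and the heat capacity
$V_N(z)$. The entropy deficit is $\delta_N(z)=\log2-S_N(z)/N$. As usual,
$X_N=O_P(a_N)$ means
$\lim_{C\to\infty}\limsup_N\Prob(|X_N|>Ca_N)=0$.

\stmt{Theorem 1}{Assume Eq.~(\ref{hyp}) and $V_N(z)=O_P(N)$. The following are
equivalent.\\
(i) $E(x)-\log R=\log N+O_P(1)$.\\
(ii) The functions $A_N$ are uniformly integrable.\\
(iii) $\Prob(S_N(z)\in I_N)\to0$ whenever $I_N$ is a union of $o(\sqrt N)$
intervals of length $\sqrt N$.}

An energy variance of order $N^2$ is therefore not enough for (i), since a
hidden variable with two values violates (iii).

We say that the {\em temperature fluctuates} if $z=(\beta,\omega)$,
$H_z=\beta H_\omega$, and the conditional law of $\beta$ given $\omega$ has a
density on $(0,\infty)$. This includes the main case of Ref.~\cite{snm}, a
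log-linear model whose whole parameter vector $g$ has a density: take
$\beta=|g|$ and $\omega=g/|g|$.

\stmt{Corollary}{Assume Eq.~(\ref{hyp}) and that the temperature fluctuates.
Then $V_N=O_P(N)$, and (i) holds if and only if $1/\delta_N=O_P(1)$.}

The amplitude requires two more definitions. We call the model {\em regular}
if, for $Q$-almost every $z_0$, the functions
\[
\psi_N(z,t)=\frac1N\log\sum_xe^{-tH_z(x)}
\]
converge in $C^2$ on a neighborhood of $(z_0,1)$. This allows phase transitions
on a closed set of probability zero. The limit $s(z)$ of
$S_N/N=(\psi_N-\partial_t\psi_N)|_{t=1}$ is then $C^1$ on an open set of full
probability. We call the model {\em non-lattice} if, for every $T>1$,
\begin{equation}
\Big[\min_{1/T\le k\le T}\frac1N\sum_i(1-\cos k\Delta_i)\Big]^{-1}=O_P(1).
\label{nl}
\end{equation}

\stmt{Theorem 2}{Assume Eq.~(\ref{hyp}), that $Q$ has a density, that the model
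is regular, and that $\nabla s\ne0$ $Q$-almost everywhere. Then (i) holds,
$s(z)$ has a probability density $f$, and:\\
(a) for any $L_N\to\infty$ with $L_N=o(N)$, the average of $A_N$ over
$[y-L_N/N,\,y]$ converges to $f(y)$ in $L^1$;\\
(b) if the model is also non-lattice, then $\int|A_N(y)-f(y)|\,dy\to0$.}

Part (b) says that the rank-frequency law approaches
$f(N^{-1}\log r)/(Nr)$ in total variation. Identical spins show that the
non-lattice condition cannot be dropped from (b), and that $O_P(1)$ is the true
size of the error in (i).

\medskip
{\em Smoothness of the energy distribution ---}
We first reduce to compactly supported $Q$. Let a prime denote the model in
which $Q$ is conditioned on a ball of probability $1-\eta$. Then
$P\ge(1-\eta)P'$, so $p_r\ge(1-\eta)p'_r$ for every $r$. Hence
$A_N\ge(1-\eta)A_N'$ and $\|A_N-A_N'\|_1\le2\eta$. The hypotheses pass to the
primed models. Each of (ii) and (iii) holds for $Q$ exactly when it holds for
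all primed models, and the limits in Theorem~2 follow from theirs as
$\eta\to0$. Our proof that (i) and (ii) are equivalent applies to any
distribution. So from now on $z$ lies in a fixed ball and $\Lambda$ is fixed.
Constants $C$ never depend on $N$, $x$ or $z$.

Let $U,U',U_0$ be uniform on $[0,1]$ and let $\xi$ be exponential with mean
$1$, all independent of each other and of $(z,x)$. Write $X\simeq X'$ if the
total variation distance between the two laws tends to zero. We often use that,
for $U$ independent of $(X,X')$,
\begin{equation}
d_{\rm TV}(X+WU,\,X'+WU)\le\av{\min(1,|X-X'|/W)}.
\label{blur}
\end{equation}

The first lemma extends the argument of Lemma~1.2 of Ref.~\cite{chatterjee}.

\stmt{Lemma 1}{(a) If $G,G',G''$ are bounded, then $\Gamma=\sum_iG(\Delta_i)$
satisfies $\sum_j|\Gamma(x^j)-\Gamma(x)|^2\le CN$. In particular, one flip
changes $\Gamma/N$ by $O(N^{-1/2})$.\\
(b) If $a$ is smooth with compact support, then for every function $\Phi$,
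\begin{equation}
\Big|\sum_i\av{a(\Delta_i)\,[\Phi(x^i)-\Phi(x)]}_z\Big|
\le C\sqrt{N\operatorname{Var}_z\Phi},
\label{stein}
\end{equation}
where $C$ depends only on $a$ and $\Lambda$.}

\pf{Proof} For $i\ne j$, flipping spin $j$ changes $\Delta_i$ by
$-4x_ix_jJ_{ij}$. By Taylor's formula,
\[
\Gamma(x^j)-\Gamma(x)=-4x_j\sum_iJ_{ij}x_iG'(\Delta_i)
+O\Big(1+\sum_iJ_{ij}^2\Big).
\]
As a vector indexed by $j$, the first term has norm $O(\sqrt N)$. Since
$\sum_iJ_{ij}^2\le\Lambda^2$, this proves (a).

Next, $P_z(x^i)=e^{-\Delta_i(x)}P_z(x)$ and $\Delta_i(x^i)=-\Delta_i(x)$.
Substituting $x\to x^i$ shows that the sum in Eq.~(\ref{stein}) equals
$\av{\Gamma\Phi}_z$, with $G(u)=e^{-u}a(-u)-a(u)$. The choice $\Phi=1$ gives
$\av\Gamma_z=0$. The choice $\Phi=\Gamma$, with (a) and the Cauchy--Schwarz
inequality, gives $\av{\Gamma^2}_z\le CN$. One more use of Cauchy--Schwarz
proves (b).\done

The second lemma compares the energy of the mixture with the energy at the true
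value of $z$. Put $e_i=E(x^i)-E(x)-\Delta_i^z(x)$.

\stmt{Lemma 2}{We have $E-E_z=O_P(\log N)$. Moreover, for every $B$,
\begin{equation}
\frac1N\sum_i\av{\mathbf 1_{|\Delta_i|\le B}\,|e_i|}\to0 .
\label{cons}
\end{equation}}

\pf{Proof} Since $\av{e^{E_z-E}}=1$, we have $E\ge E_z-\log N$ with probability
at least $1-1/N$. For the other direction, cut the ball into $O(N^{3K/2})$
cells of diameter at most $N^{-3/2}$. If $z,z'$ share a cell, then
$H_z-H_{z'}$ changes by at most $2\Lambda/N$ per flip, so
$P_{z'}\ge e^{-2\Lambda}P_z$. With probability $1-O(1/N)$ the cell of $z$ has
mass at least $N^{-1-3K/2}$, and then $E\le E_z+O(\log N)$.

For Eq.~(\ref{cons}) we use the pseudolikelihood score \cite{besag,chatterjee}
\[
\Theta(z,\tilde z)=\frac1N\sum_ib_i^{\tilde z}\,(x_i-\tanh b_i^z).
\]
A flip moves each of the vectors $b^{\tilde z}$ and $x-\tanh b^z$ by $O(1)$, so
it changes $\Theta$ by $O(N^{-1/2})$. Under $P_z$ the $i$th summand has mean
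zero given the other spins. Therefore
\[
\av{\Theta^2}_z=\frac1{2N}\sum_i
\av{b_i^{\tilde z}(x_i-\tanh b_i^z)\,[\Theta(x)-\Theta(x^i)]}_z=O(N^{-1/2}).
\]
Since $\Theta$ is $2\Lambda$-Lipschitz in $\tilde z$, approximation by a finite
net gives $\av{\sup_{\tilde z}|\Theta(z,\tilde z)|}\to0$.

Given $x$, draw $z'$ from the posterior, independently of $z$. Then $(z',x)$
has the same law as $(z,x)$, so
\[
\frac1N\sum_i(b_i^z-b_i^{z'})(\tanh b_i^z-\tanh b_i^{z'})
=\Theta(z',z)-\Theta(z',z')-\Theta(z,z)+\Theta(z,z')
\]
has mean tending to zero. Each term on the left is nonnegative. For
$|b|\le B/2$, any $b'$ and any $\epsilon>0$, we have
$|b-b'|\le\epsilon+C_{B,\epsilon}(b-b')(\tanh b-\tanh b')$. Hence
\[
\frac1N\sum_i\av{\mathbf 1_{|\Delta_i^z|\le B}\,|\Delta_i^{z'}-\Delta_i^z|}\to0 .
\]
Now $P(x^i)/P(x)$ is the posterior mean of $e^{-\Delta_i^{z'}}$. By Jensen's
inequality, $e_i$ is at most the mean over $z'$ of
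$\Delta_i^{z'}-\Delta_i^z$. This proves Eq.~(\ref{cons}) for the positive part
of $e_i$. The negative part follows from $e_i(x^i)=-e_i(x)$, because
$P_z(x)\le e^BP_z(x^i)$ when $|\Delta_i|\le B$.\done

The third lemma shows that an entropy deficit forces many flips to change the
energy. For $B>0$, fix a smooth $\chi$ with
$\mathbf 1_{[-B,B]}\le\chi\le\mathbf 1_{[-2B,2B]}$, and set
\[
D=\frac1N\sum_i\chi(\Delta_i)\Delta_i^2,\qquad
\tau=\frac1N\sum_i\tanh^2b_i .
\]
The fraction of spins with $|\Delta_i|>B$ is at most $4\Lambda^2/B^2$, so
$D\ge\tau-4\Lambda^2/B^2$.

\stmt{Lemma 3}{(a) For each $\delta>0$ there is $c_\delta>0$ such that
$\delta_N(z)\ge\delta$ implies $V_N(z)\ge c_\delta N$.\\
(b) If $V_N=O_P(N)$ and $1/\delta_N=O_P(1)$, then $B$ and $c>0$ can be chosen to
make $\limsup_N\Prob(D<c)$ arbitrarily small.}

\pf{Proof} The entropy of a law $\mu$ is at least the sum of the entropies of
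each spin given the others. A spin with mean $m$ has entropy at least
$\log2-m^2$. So if $\mu$ has local fields $b^\mu_i$,
\begin{equation}
S(\mu)\ge N\log2-\sum_i\av{\tanh^2b_i^\mu}_\mu .
\label{han}
\end{equation}
For $\mu=P_z$ this gives $\av\tau_z\ge\delta$, hence $\av D_z\ge\delta/2$ for
large $B$. Equation~(\ref{stein}) with $a(u)=u\chi(u)$ and $\Phi=E_z$ reads
$N\av D_z\le C\sqrt{NV_N}$. This proves (a).

For (b), fix $\eta\in(0,1)$. Choose $\delta>0$ with
$\limsup_N\Prob(\delta_N<\delta)\le\eta$, and $c_0>0$ with
$c_0\log(e/\eta)<\delta/2$. Suppose that some $z$ has $\delta_N(z)\ge\delta$,
$V_N(z)\le N^{3/2}$ and $P_z(\tau\le c_0)\ge\eta$. Tilt $P_z$ to
$\mu=P_ze^{-\tau/c_0}/\av{e^{-\tau/c_0}}_z$. The denominator is at least
$\eta/e$, so $\mu\le(e/\eta)P_z$. Nonnegativity of the relative entropy of
$\mu$ with respect to $P_z$ gives both
\[
\av\tau_\mu\le c_0\log(e/\eta)\qquad\text{and}\qquad
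S(\mu)\le\av{E_z}_\mu\le S_N+(e/\eta)\sqrt{V_N}.
\]
By Lemma~1(a), $b_i^\mu=b_i+O(N^{-1/2})$. Equation~(\ref{han}) now yields
$\delta\le\delta/2+O(N^{-1/4})$, which is false for large $N$. Thus
$\limsup_N\Prob(\tau\le c_0)\le2\eta$. Take $c=c_0/2$ and
$4\Lambda^2/B^2\le c$.\done

We can now show that the law of $E$ has no structure on scales between $1$ and
$\sqrt N$. No central limit theorem or decay of correlations is needed.

\stmt{Lemma 4}{Suppose that $V_N=O_P(N)$ and $1/\delta_N=O_P(1)$.\\
(a) If $L\to\infty$, $W/\log N\to\infty$ and $W=o(\sqrt N)$, then
\begin{equation}
E+LU\simeq E_z+LU+WU' .
\label{transfer}
\end{equation}
(b) If the model is non-lattice, then $E+\xi\simeq E+\xi+LU$ whenever
$L\to\infty$ slowly enough.}

\pf{Proof} (a) Take a measurable $\phi$ with $|\phi|\le1$ and a shift
$t\in[0,W]$. Put
\[
\bar\phi(u)=\av{\phi(u+LU)},\qquad F(u)=\int_u^{u+t}\bar\phi(u')\,du'.
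\]
Then $|F|\le W$, $|F'|\le2$, and $F'$ is $(4/L)$-Lipschitz. Let $B,c$ be as in
Lemma~3(b), and set $\Phi=F(E)/\max(D,c)$. When $|\Delta_i|\le2B$, Lemma~1(a)
applied to $D$ gives
\[
\Phi(x^i)-\Phi(x)=\frac{\Delta_iF'(E)}{\max(D,c)}
+O\Big(\frac1L+|e_i|+\frac W{\sqrt N}\Big).
\]
Insert this in Eq.~(\ref{stein}) with $a(u)=u\chi(u)$, divide by $N$, and
average over $z$. By Eq.~(\ref{cons}),
\[
\Big\langle\frac{D}{\max(D,c)}\,F'(E)\Big\rangle\to0
\]
uniformly in $\phi$ and $t$. Removing the weight costs at most $2\Prob(D<c)$,
which can be made arbitrarily small. So
$\av{F'(E)}=\av{\phi(E+LU+t)-\phi(E+LU)}\to0$ uniformly. Averaging over $t$
gives $E+LU\simeq E+LU+WU'$. By Lemma~2 and Eq.~(\ref{blur}), we may replace $E$
by $E_z$ on the right.

(b) Now put $\bar\phi(u)=\av{\phi(u+\xi)}$, which is bounded by $1$ and
$2$-Lipschitz. Let $\kappa$ be a real even Schwartz function whose Fourier
transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Write
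$\kappa_T(u)=T\kappa(Tu)$, fix $T>1$, and set $\gamma=\kappa_T-\kappa_{1/T}$.
Then
\begin{equation}
\bar\phi=(\bar\phi-\bar\phi*\kappa_T)+\bar\phi*\kappa_{1/T}+\bar\phi*\gamma .
\label{split}
\end{equation}
The first term is $O(1/T)$ and the second is $O(1/T)$-Lipschitz. We claim that
$\av{(\bar\phi*\gamma)(E)}\to0$ uniformly in $\phi$.

The transform $\hat\gamma$ is supported in the band $1/T\le|k|\le2T$. Define
\[
\lambda_x(k)=\frac1N\sum_i\chi(\Delta_i)\,(e^{{\rm i}k\Delta_i}-1),
\]
and let $\ell(x)$ be the minimum of $-\operatorname{Re}\lambda_x$ on the band.
Given $\eta>0$, Eq.~(\ref{nl}) lets us choose $c$, and then $B$, so that
$\limsup_N\Prob(\ell<2c)\le\eta$. Indeed, the cutoff lowers the minimum by at
most $8\Lambda^2/B^2$. Let $w(x)$ equal $0$ for $\ell\le c$ and $1$ for
$\ell\ge2c$, with linear interpolation between. Define a real function
$\gamma_x$ by $\hat\gamma_x=w(x)\hat\gamma/\lambda_x$, taken as zero when
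$w(x)=0$. Then $F_x=\bar\phi*\gamma_x$ solves
\begin{equation}
\frac1N\sum_i\chi(\Delta_i)\,[F_x(u+\Delta_i)-F_x(u)]
=w(x)\,(\bar\phi*\gamma)(u).
\label{solve}
\end{equation}

On the band, $\lambda_x$ and its first two $k$-derivatives are bounded, and by
Lemma~1(a) a flip changes them by $O(N^{-1/2})$. The same holds for $w$, and
$|\lambda_x|\ge c$ when $w(x)>0$. For a function whose transform is supported
in the band, the $L^1$ norm is at most a constant times the $C^2$ norm of the
transform. Hence $\|\gamma_x\|_1\le C$ and
$\|\gamma_{x^i}-\gamma_x\|_1\le C/\sqrt N$. So $\Phi(x)=F_x(E(x))$ is bounded,
and
\[
\Phi(x^i)-\Phi(x)=F_x(E+\Delta_i)-F_x(E)+O(|e_i|+N^{-1/2}).
\]
Equation~(\ref{stein}) with $a=\chi$, together with Eqs.~(\ref{cons}) and
(\ref{solve}), gives $\av{w\,(\bar\phi*\gamma)(E)}\to0$ uniformly in $\phi$.
Since $|\bar\phi*\gamma|\le2\|\kappa\|_1$ and $\eta$ is arbitrary, the claim
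follows.

The claim also applies to translates of $\phi$. By Eq.~(\ref{split}), for every
fixed $t_0$,
\[
\limsup_N\ \sup_{|t|\le t_0}d_{\rm TV}(E+\xi+t,\,E+\xi)
=O\big((1+t_0)/T\big),
\]
with a constant depending only on $\kappa$. Letting $T\to\infty$ shows that the
limit is zero. A diagonal argument in $t_0$ proves (b).\done

{\em From energies to ranks ---}
Let $Y=\log(R+U_0)$, so that $Y/N$ has density $A_N$. As observed in
Ref.~\cite{acl}, the counting function
\begin{equation}
\rho(u)=e^{-u}\,\#\{x:E(x)\le u\}
\end{equation}
is a smoothed density of the energy. In our notation it is the density of
$E+\xi$.

\medskip
\pf{Proof of Theorem 1}
Statement (i) says that $NRp_R$ and its reciprocal are $O_P(1)$. Up to a factor
of $2$, $NRp_R$ equals $A_N(Y/N)$. Since $A_N$ is supported in $[0,2]$,
\[
\Prob\big(A_N(Y/N)<1/C\big)\le\frac2C,\qquad
\Prob\big(A_N(Y/N)>C\big)=\int_{A_N>C}A_N\,dy .
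\]
So the reciprocal is always $O_P(1)$, and (i) is equivalent to (ii).

Assume (i) and (ii). Lemma~2 and Chebyshev's inequality give
$Y=S_N(z)+O_P(\sqrt N)$. For fixed $C$, the $C\sqrt N$-neighborhood of $I_N$
has length $o(N)$, so by (ii) it contains $Y$ with vanishing probability. This
proves (iii).

Assume (iii). Then $S_N$ avoids any interval of length $o(N)$, so
$1/\delta_N=O_P(1)$ and Lemma~4 applies. Since $Rp_R\le\rho(E)$, it suffices to
show that $\Prob(N\rho(E)>M)\to0$ for every sequence $M\to\infty$ with
$M\le N$. Set
\[
L=\tfrac12\log M,\qquad W=M^{-1/8}\sqrt N,\qquad
\mathcal G=\{u:N\rho(u)>\sqrt M\}.
\]
Because $\rho(u+t)\ge e^{-t}\rho(u)$ for $t\ge0$, the event $N\rho(E)>M$ implies
$E+LU\in\mathcal G$. Because $\rho$ is a density, $\mathcal G$ has length at
most $N/\sqrt M$.

Cut the line into cells of length $\sqrt N$, and call a cell heavy if
$\mathcal G$ covers more than a fraction $M^{-1/4}$ of it. There are at most
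$M^{-1/4}\sqrt N$ heavy cells. We have $E_z+LU=S_N+O_P(\sqrt N)$. Applying
(iii) to neighborhoods of the heavy cells shows that, with probability tending
to one, $[E_z+LU,\,E_z+LU+W]$ meets none of them. In that case the probability
over $U'$ that $E_z+LU+WU'\in\mathcal G$ is at most
$2M^{-1/4}\sqrt N/W=2M^{-1/8}$. Equation~(\ref{transfer}) now gives
$\Prob(E+LU\in\mathcal G)\to0$.\done

\pf{Proof of the Corollary}
Let $\nu$ be the product of $d\beta/\beta$ and the law of $\omega$. Since $Q$
is absolutely continuous with respect to $\nu$, sets of small $\nu$-measure
have uniformly small probability. Differentiation gives
$\partial S_N/\partial\log\beta=-V_N$, while $0\le S_N\le N\log2$. Hence
$\nu(V_N>CN)\le(\log2)/C$, and $V_N=O_P(N)$.

We saw above that (iii) implies $1/\delta_N=O_P(1)$. Conversely, $S_N$ is
monotone in $\beta$. By Lemma~3(a) and a change of variables, the points of the
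ball with $\delta_N\ge\delta$ and $S_N\in I_N$ have $\nu$-measure at most
$|I_N|/(c_\delta N)\to0$. So $1/\delta_N=O_P(1)$ implies (iii).\done

\pf{Proof of Theorem 2}
On an open set of full probability, $S_N/N\to s$ locally in $C^1$, and
$V_N/N=\partial_t^2\psi_N|_{t=1}$ converges locally uniformly to a continuous
function $v$. In particular $V_N=O_P(N)$. By Taylor's formula,
\[
\log\av{e^{-u(E_z-S_N)/\sqrt N}}_z
=\tfrac12u^2\,\partial_t^2\psi_N(z,t_N)\to\tfrac12u^2v(z),
\]
where $t_N$ lies between $1$ and $1+u/\sqrt N$. So $E_z$ obeys a central limit
theorem at fixed $z$. Coupling quantiles at each $z$, we obtain a standard
Gaussian $\zeta$, independent of $z$, with
\begin{equation}
E_z=S_N(z)+\sqrt{Nv(z)}\,\zeta+o_P(\sqrt N).
\label{clt}
\end{equation}

Fix $\eta>0$. Cover all but $\eta$ of the mass of $Q$ by finitely many
nonoverlapping closed cubes in the open set. Choose them so that, on each cube,
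$\sqrt v$ varies by at most $\eta$ and one partial derivative of $s$, say the
first, does not vanish. On such a cube the maps
$z\mapsto(S_N(z)/N,z_2,\dots,z_K)$ are injective for large $N$ and converge in
$C^1$. The change of variables formula and Scheff\'e's lemma show that their
images of $Q$ converge in total variation. (This is immediate for a continuous
density supported inside the cube, and follows in general by $L^1$
approximation.) Thus, on each cube, $s(z)$ has a density and $S_N\simeq Ns$.
Since $\eta$ is arbitrary, the same is true without conditioning on a cube.
This gives (iii), and hence (i).

Next fix $\epsilon>0$ and consider $E_z+\epsilon\sqrt NU'$. By
Eq.~(\ref{blur}), dropping the error in Eq.~(\ref{clt}) and replacing $\sqrt v$
by a constant on each cube changes its law by $O(\eta+\eta/\epsilon)+o(1)$. On
each cube, what remains is $S_N(z)$ plus an independent term of order
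$\sqrt N$. Translations are continuous in $L^1$, so an independent shift of
order $o_P(N)$ does not affect the law of $Ns(z)$ in the limit. Letting
$\eta\to0$ gives $E_z+\epsilon\sqrt NU'\simeq Ns(z)$. This remains true if
$\epsilon\to0$ slowly enough. Taking $W=\epsilon\sqrt N$ in
Eq.~(\ref{transfer}), we get
\begin{equation}
E+LU\simeq Ns(z)\qquad\text{whenever }L\to\infty,\ L=o(N).
\label{flat}
\end{equation}
By (i) and Eq.~(\ref{blur}), $Y+LU\simeq E+LU-\log N\simeq Ns(z)$. This is (a).

For (b), Lemma~4(b) and Eq.~(\ref{flat}) give $E+\xi\simeq Ns(z)$. In other
words, $N\rho(Nu)\to f(u)$ in $L^1$. It remains to pass from $\rho$ to $A_N$.
For a nonincreasing probability density $\pi$ on $[1,\infty)$, put
$\rho_\pi(u)=e^{-u}|\{r:\pi(r)\ge e^{-u}\}|$. Slicing the area between two
graphs horizontally shows that $\rho_\pi$ is a probability density and that
\begin{equation}
\|\pi-\tilde\pi\|_1=\|\rho_\pi-\rho_{\tilde\pi}\|_1 .
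\label{iso}
\end{equation}
For $\pi(r)=p_{\lfloor r\rfloor}$ we have $\rho_\pi=\rho$.

Choose a smooth positive density $\tilde f$ on $[0,\infty)$ with bounded
logarithmic derivative and $\|f-\tilde f\|_1\le\eta$. The density
$\tilde\pi(r)=\tilde f(N^{-1}\log r)/(Nr)$ is decreasing for large $N$. For
fixed $u>0$, the solution $r=e^{Ny}$ of $\tilde\pi(r)=e^{-Nu}$ has $y\to u$, so
\[
N\rho_{\tilde\pi}(Nu)=(1-1/r)\,\tilde f(y)\to\tilde f(u).
\]
By Scheff\'e's lemma this limit holds in $L^1$. Equation~(\ref{iso}) then gives
$\|A_N-\tilde f\|_1=\|\pi-\tilde\pi\|_1\to\|f-\tilde f\|_1$. Hence
$\limsup_N\|A_N-f\|_1\le2\eta$, which proves (b).\done

{\em Examples ---}
For the model behind Eq.~(\ref{simple}),
$\psi_N=N^{-1}\sum_i\log(2\cosh t\beta h_i)$. The law of large numbers gives
Eq.~(\ref{hyp}) and regularity for almost every sequence $h_i$, and
$s'(\beta)\ne0$ for $\beta\ne0$. The average in Eq.~(\ref{nl}) tends, locally
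uniformly, to $1-\overline{\cos2k\beta h}$, which is positive for
$k\beta\neq0$. Theorem~2(b) therefore proves Eq.~(\ref{simple}).

Next take an Ising ring, $H_h=-h\sum_ix_i-J\sum_ix_ix_{i+1}$, with static
$J\ne0$ and a field $h$ that has a density. The bond energy is not determined by
the magnetization, so the saddle-point argument of Ref.~\cite{snm} does not
apply. The transfer matrix is positive, so its top eigenvalue is simple and
analytic, and the model is regular. The entropy $s(h)$ is analytic, is positive
at $h=0$ and vanishes as $h\to\infty$, so $s'$ has isolated zeros. The local
fields $h$ and $h\pm2J$ all occur with positive limiting frequency. This gives
Eq.~(\ref{nl}), since $h/J$ is almost surely irrational. Again $A_N\to f$ in
$L^1$.

Finally, let
\[
H_\beta=-\beta\Big(\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad
\|J\|=O(1),\quad|h|=O(\sqrt N),
\]
where $\beta$ has any density on $\mathbb R$. Put
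$\sigma_i^2=h_i^2+\sum_jJ_{ij}^2$, and suppose that
$\sum_i\min(1,\sigma_i^2)\ge cN$ for some $c>0$. We show that (i) holds. By the
Corollary, it is enough that $\liminf_N\delta_N(\beta)>0$ for each
$\beta\ne0$.

Marton's inequality \cite{marton} couples $P_\beta$ to the uniform law so that
the mean fraction of disagreeing spins is at most $\sqrt{\delta_N/2}$. Flipping
a fraction $\epsilon$ of the spins changes both $\tau$ and
$\tau'=N^{-1}\sum_ix_i\tanh b_i$ by $O(\sqrt\epsilon)$. These two functions
have equal means under $P_\beta$, while $\tau'$ has mean zero under the uniform
law. So the uniform mean of $\tau$ is $O(\delta_N^{1/4})$. On the other hand,
under the uniform law $b_i/\beta$ has second moment $\sigma_i^2$ and fourth
moment at most $3\sigma_i^4$. By the Paley--Zygmund inequality,
$b_i^2\ge\beta^2\sigma_i^2/2$ with probability at least $1/12$. The uniform
mean of $\tau$ is therefore bounded below, and so is $\delta_N$.

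This covers nearest-neighbor ferromagnets and $\pm J$ spin glasses in every
dimension. For almost every realization of the disorder, it also covers the
Sherrington--Kirkpatrick model and the random Ising model (b) that was
simulated in Ref.~\cite{snm}. The range of $\beta$ may include critical points
and glassy phases.

\medskip
{\em Discussion ---}
The proofs separate Zipf's law into two effects. Single spin flips smooth the
distribution of the energy up to the scale $\sqrt N$, with or without a hidden
variable. The hidden variable has to supply the scales from $\sqrt N$ to $N$,
and condition (iii) says exactly when it does. A fluctuating temperature always
succeeds unless the entropy is nearly maximal, because the same heat capacity
sets both the thermal width of the energy and the rate at which the entropy
changes. Under the assumptions of Theorem~2, the departures from a pure $1/r$
law are themselves informative: they trace the distribution of the entropy over
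the hidden variable.

The results concern the exponentially large ranks that carry the probability.
They give no rate of convergence and do not describe the first few thousand
ranks, which are the ones seen in most experiments. Equation~(\ref{hyp})
excludes hard constraints such as an absolute refractory period, and we have
kept the number of hidden variables fixed. We have also not shown that glassy
phases are regular. For those we prove the order $1/N$ of the amplitude and
leave its value open.

\end{document}
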